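# Dynamic Maximal Matching in Clique Networks by Greedy Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** We revisit the problem of maintaining a maximal matching under batches of $\ell$ edge updates, when an $n$-vertex graph is vertex-partitioned among $k=\Omega(\log n)$ players whose links carry $O(\beta\log n)$ bits per round. We give a short, elementary proof of the main algorithmic theorem of Li, Robinson and Zhu (ITCS 2024). A single loop, which samples edges and matches them greedily, handles initialization, insertions and deletions. With high probability, it initializes in $O(\frac{n}{\beta k}+\log n)$ rounds and updates in $O(\frac{\ell}{\beta k}+\log(\beta k))$ rounds, even against an adaptive adversary. The earlier bound for that adversary was $O(\lceil \ell/\sqrt{\beta k}\rceil\log(\beta k))$.

We also reprove their lower bounds for $\ell\le n/2k$: $\Omega(\frac{\ell\log k}{\beta k^2\log n})$ rounds against an oblivious adversary and $\Omega(\frac{\ell}{\beta k\log n})$ rounds against an adaptive one. Our proofs cover algorithms that rematch untouched parts of the graph, a case that the original argument misses.

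## 1 Introduction

A matching is *maximal* if no edge of the graph joins two unmatched, or *free*, vertices. A batch of updates can violate this condition only at the endpoints of the updated edges. These endpoints may, however, have many free neighbors and compete for them. Li, Robinson and Zhu [9] asked how quickly a network of limited bandwidth can resolve this competition. We show that uniform sampling and the greedy rule suffice to obtain their bounds.

**The $k$-Clique Message Passing Model.** There are $k\ge2$ players, every two of which share a link. In each synchronous round, a player computes locally, possibly flipping private coins, and sends $O(\beta\log n)$ bits over each link. Here $\beta\ge1$ is an integer. The graph has vertex set $[n]$. Each vertex has a fixed *host*, which knows its neighbors and their hosts. Throughout, we assume $k=\Omega(\log n)$, whereas [9] assumes $k=\Omega(\log^4 n)$.

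**Adversary and Input Assignment.** An *oblivious* adversary commits to all updates beforehand, and the hosts are then chosen independently and uniformly. An *adaptive* adversary picks a partition in which each player hosts between $\Omega(n/k)$ and $O((n/k)\log n)$ vertices. It may inspect the players' states before choosing each batch.

**Dynamic Changes, Initialization, and Output.** The players first process the initial graph. Then batches of at most $\ell$ insertions and deletions arrive one at a time, and each update is revealed to the hosts of its endpoints. After the initialization and after each batch, every player outputs the edges at its own vertices of one common maximal matching.

**Update Time.** The *initialization time* and the *update time* count the rounds spent on the initial graph and on one batch, respectively. *With high probability* (w.h.p.) means with probability $1-n^{-\Omega(1)}$.

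### 1.1 Our Contributions

We begin with the lower bounds, which form Theorem 1.1 of [9]. The hypothesis $k\le\sqrt n/\log n$ made there is not needed.

> **Theorem 1.** Let $1\le\ell\le n/2k$. If an algorithm initializes correctly w.h.p. and restores a maximal matching within $T$ rounds of each batch w.h.p., then
>
> 1. $T=\Omega\big(\frac{\ell\log k}{\beta k^2\log n}\big)$ against an oblivious adversary;
> 2. $T=\Omega\big(\frac{\ell}{\beta k\log n}\big)$ against an adaptive adversary.
>
> Shared randomness and unlimited initialization time are allowed.

The proof in [9] deletes edges from disjoint paths of length two. It asserts that a player's output reveals which of its paths lost their matched edge (Lemma 2.5, Eq. (10)). This holds if untouched paths keep their matched edges, but the model does not require that. For example, the adaptive adversary of [9] deletes only matched edges, so switching *every* path to its other edge answers all of its batches.

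We replace that step with a counting argument. Part 2 then takes one paragraph. The factor $\log k$ in Part 1 needs a new adversary, and we offer that proof as a repair rather than a simplification.

Our principal contribution is a simpler proof of the upper bound, in a stronger form.

> **Theorem 2.** There is a randomized algorithm that maintains a maximal matching under any vertex partition and against an adaptive adversary, with the following guarantees.
>
> 1. The initialization time is $O\big(\frac{n}{\beta k}+\log n\big)$ w.h.p.
> 2. The update time is $O\big(\frac{\ell}{\beta k}+\log\min\{\beta k,n\}\big)$ w.h.p.
> 3. A player with $m_i$ edges incident to its vertices uses $O(\max\{n,\beta k,m_i\}\log n)$ bits of memory.

This implies all of Theorem 1.2 of [9]. That theorem has the same memory bound, initialization time $O(\lceil\frac n{\beta k}\rceil\log n)$, and the following update times:

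- against an oblivious adversary, $O(\lceil\frac{\ell}{\beta k}\rceil\log(\beta k))$ with probability $1-k^{-\Omega(1)}$, and $O(\lceil\frac{\ell}{\beta k}\rceil\log(\beta n))$ w.h.p.;
- against an adaptive adversary, $O(\lceil\frac{\ell}{\sqrt{\beta k}}\rceil\log(\beta k))$ w.h.p.

The original proof simulates the algorithm of Israeli and Itai [5], separates insertions from deletions, and cuts the deletions into mini-batches. Each mini-batch passes through a high-degree phase, analyzed with a Chernoff bound for dependent variables, then a clean-up step, and then a low-degree phase that depends on the adversary. Our proof has one loop, and its only probabilistic estimate is a union bound. It appears in Section 3, uses no outside result, and can be read without Section 2.

### 1.2 Related Work

The model extends the $k$-machine model [6]. Robinson and Zhu [11] use the algorithm of [9] as a subroutine for approximate matching. Latypov, Lenzen and Uitto [8] study static maximal matching on nearly regular graphs in the $k$-machine model. We know of no proof of the two theorems of [9] other than the original ones.

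The ingredients of our algorithm have precedents. Nowicki and Onak [10] reduce a batch of updates to maximal matching in a graph with a small vertex cover. Keeping only a few edges at each cover vertex is a standard kernelization device; see Buss and Goldsmith [3] and the core subgraph of Gupta and Peng [4]. Sampling edges, matching them and discarding the covered edges is the filtering method of Lattanzi, Moseley, Suri and Vassilvitskii [7]. The dichotomy that a sample either enlarges the matching or sparsifies the remaining graph is familiar from streaming, for instance from Assadi and Shah [1].

From [9] we take the global numbering of tokens and the use of length-two paths for lower bounds. Lemma 1 below is a form of the usual exponential-moment maximal inequality [2].

## 2 A Lower Bound for Batch-Dynamic Maximal Matching

Let $n$ be large. Suppose that the initialization and each update fail with probability at most $n^{-\gamma}$, for a constant $\gamma\in(0,1]$. We cut off every update after $T$ rounds, and let a player send and output nothing wherever its behavior is unspecified. Once the partition and the coins are fixed, a player's output depends only on its state after initialization, the updates at its vertices, and the messages it has since received.

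Choose $\tau=O(T\beta k\log n)$ so that a player has at most $e^\tau$ possible sequences of incoming messages per batch.

Both adversaries use disjoint paths $(a_i,b_i,c_i)$, with *left edge* $a_ib_i$ and *right edge* $b_ic_i$. Let $X$ and $Y$ be the index sets of the deleted left and right edges. Let $L$ contain those $i$ for which the host of $a_i$ then outputs the left edge. Define $R$ likewise for the host of $c_i$ and the right edge. A correct output satisfies

$$X\setminus Y\subseteq R,\qquad Y\setminus X\subseteq L,\qquad L\cap R=\emptyset,\qquad i\in L\cup R\ \text{ for all } i\notin X\cap Y. \tag{1}$$

Observe first that $T\ge1$. Take one path with three distinct hosts, which a random partition provides with probability at least $1-3/k$. If $T=0$, the host of $a_1$ cannot distinguish the empty batch from the deletion of the right edge, and symmetrically for $c_1$. Correctness on both single deletions thus makes the players output both edges on the empty batch.

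The next lemma says that a set chosen with little advice can neither avoid a random set nor concentrate on it.

**Lemma 1.** *Let $Z$ contain each element of a finite set $U$ independently with probability $p$, and let $W$ be independent of $Z$. Let $F\subseteq U$ be a function of $(Z,W)$ that takes at most $e^t$ values for each value of $W$. Then, for every $K>1$,*

$$\text{(a)}\quad p\,\mathbf E|F|\le 2t+2\,\mathbf E|Z\cap F|,\qquad\qquad \text{(b)}\quad \mathbf E|Z\cap F|\le\frac{t+Kp\,\mathbf E|F|}{\ln K}.$$

*Proof.* For real $\lambda$ and a fixed set $f$, put $\phi(f)=\lambda|Z\cap f|-(e^\lambda-1)p|f|$. Independence and $1+x\le e^x$ give $\mathbf E\,e^{\phi(f)}\le1$. Conditioning on $W$ and summing over the possible values of $F$ gives $\mathbf E\,e^{\phi(F)}\le e^t$. Hence $\mathbf E\,\phi(F)\le t$ by Jensen's inequality. Take $\lambda=-\ln2$ for (a) and $\lambda=\ln K$ for (b). ∎

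### 2.1 Oblivious Adversary

The adversary attaches the vertices $a_i$ only after the initialization. We show that a fast algorithm would yield an impossibly short description of where they are hosted.

If $\ell<k$, the claim follows from $T\ge1$, so let $\ell\ge k$. Put

$$K=\lfloor k^{\gamma/40}\rfloor^2,\qquad q=\ell K^4=o(n),\qquad p=\frac1{4K^4},\qquad \rho=\frac{k\tau}{\ell}.$$

Since $\ln K=\Theta(\log k)$, it suffices to derive a contradiction from $\rho\le(\ln K)/4000$.

**Adversarial Strategy.** The initial graph consists of $q$ right edges and $n-2q$ isolated vertices. The adversary draws distinct isolated vertices $a_1,\dots,a_q$ uniformly, and inserts the left edges in $K^4$ batches. A last batch deletes each of the $2q$ edges independently with probability $p$.

A run *fails* if the last batch has more than $\ell$ edges or the final output is wrong. By Chebyshev's inequality and a union bound, this has probability at most $2/\ell+(K^4+2)n^{-\gamma}=o(p^2)$.

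**Notation.** Split the players into $3K$ groups whose sizes differ by at most one. Call $K$ of the groups *left*, $K$ of them *middle*, and $K$ of them *right*. Let $U$ be the set of indices $i$ such that $a_i,b_i,c_i$ have a left, a middle and a right host, respectively, and let $N=|U|$. By Chebyshev's inequality, the following hold with probability $1-o(1)$:

- $N\ge q/30$, and hence $\ell/120\le pN\le\ell/4$;
- every left group hosts between $n/6K$ and $n/K$ initially isolated vertices.

We now fix the partition, the algorithm's coins, the set $U$, and the adversary's choices on all paths outside $U$. By averaging, we can do so such that both properties hold and the conditional failure probability is at most $p^2/2$.

What remains random is $a=(a_i)_{i\in U}$ and the deletions on $U$. From now on, $X,Y,L,R$ are restricted to $U$. The variables $a,X,Y$ are independent, and $X$ and $Y$ contain each index independently with probability $p$.

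Let $J_i\in[K]$ be the left group hosting $a_i$, and let $J=(J_i)_{i\in U}$. The $a_i$ are drawn without replacement from the unused isolated vertices with left hosts. At least $n/6-q\ge n/7$ of these are available at each draw, so every value of $J$ has probability at most $(7/K)^N$.

Call $a$ *reliable* if the failure probability given $a$ is at most $p^2$. By Markov's inequality, $a$ is reliable with probability at least $1/2$. Therefore

$$\text{reliable choices of } a \text{ give at least } \tfrac12(K/7)^N \text{ distinct vectors } J. \tag{2}$$

Fix a reliable $a$. The *view* $V_j$ of left group $j$ consists of $\{i\in X:J_i=j\}$ and the messages that the group receives in the last batch. The view $V_{J_i}$ determines whether $i\in L$. Similarly, $R$ is determined by $Y$ and the messages to the right players.

Say that group $j$ *predicts* $i$ if some function of $V_j$ guesses whether $i\in R$ with error probability at most $1/K$. Let $H\subseteq U$ be the set of indices predicted by at least $\sqrt K$ left groups.

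**Lemma 2.** *For every reliable $a$, we have $|H|\le N/4$.*

*Proof.* Form a set $A$ by drawing $\sqrt K$ left groups independently and uniformly. Let $Q$ be the set of indices $i$ such that $J_i\notin A$ and some group in $A$ predicts $i$. Each $i\in H$ lies in $Q$ with probability at least $1-1/e-1/\sqrt K\ge1/2$. Fix $A$ with $|Q|\ge|H|/2$.

Choose a predictor in $A$ for each $i\in Q$. Let $Q_1\subseteq Q$ be the indices guessed to lie in $R$, and let $Q_0=Q\setminus Q_1$. We apply Lemma 1 on the ground set $Q$ in two ways:

- with $Z=X\cap Q$ and $W=(X\setminus Q,\,Y)$, to the sets $Q_0$ and $Q_0\cap R$;
- with $Z=Y\cap Q$ and $W=(X,\,Y\setminus Q)$, to the sets $Q_1$ and $Q_1\cap L$.

Given $X\setminus Q$, the guesses depend only on the messages to $A$, for which there are at most $e^{\rho\ell/\sqrt K}$ possibilities. Part (a) gives

$$p|Q|\le \frac{4\rho\ell}{\sqrt K}+2\,\mathbf E|X\cap Q_0|+2\,\mathbf E|Y\cap Q_1|. \tag{3}$$

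Unless the run fails, $Q_0\cap R$ and $Q_1\cap L$ contain only wrongly guessed indices. Each therefore has expected size at most $N/K+p^2N\le2N/K$. Given its respective $W$, each is determined by the messages of the last batch, for which there are at most $e^{\rho\ell}$ possibilities. Part (b) bounds both $\mathbf E|X\cap Q_0\cap R|$ and $\mathbf E|Y\cap Q_1\cap L|$ by $(\rho+1)\ell/\ln K$.

By (1), dropping $R$ and $L$ from these two intersections adds only indices of $X\cap Y$, unless the run fails. Each expectation thus grows by at most $2p^2N$. Substituting into (3) and dividing by $pN\ge\ell/120$ yields

$$\frac{|Q|}{N}\le\frac{480\rho}{\sqrt K}+\frac{480(\rho+1)}{\ln K}+8p\le0.12+o(1)\le\frac18.$$

Hence $|H|\le 2|Q|\le N/4$. ∎

**Lemma 3.** *Reliable choices of $a$ give at most $e^{(30\rho+1)N}K^{3N/4}$ distinct vectors $J$.*

*Proof.* Fix a reliable $a$. For each left group $j$, draw $K^2$ independent pairs of last batches as follows. The first member has the distribution of $(X,Y)$. The second is redrawn from that distribution, conditioned on producing the same view $V_j$. Thus the second member also has the distribution of $(X,Y)$.

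Let $\Lambda_i$ be the list of groups $j$ such that, within each of the pairs for $j$, the two runs agree on whether $i\in R$.

If $j$ does not predict $i$, a pair for $j$ disagrees on $i$ with probability more than $1/K$. Indeed, the second run is a randomized guess, made from $V_j$, about the first. So $j\in\Lambda_i$ with probability at most $e^{-K}$.

If $j=J_i$, the two runs always agree on whether $i\in L$. By (1), they also agree on whether $i\in R$, unless one of them fails or deletes both edges of path $i$. So $J_i\notin\Lambda_i$ with probability at most $4K^2p^2$.

Call $i$ *captured* if $J_i\in\Lambda_i$ and $|\Lambda_i|\le\sqrt K$. Each $i\notin H$ is captured except with probability $Ke^{-K}+4K^2p^2=o(1)$. Moreover, the probability that any of the $2K^3$ sampled runs fails is at most $2K^3p^2=o(1)$. By Lemma 2 and Markov's inequality, we can choose the samples so that no run fails and at least $N/2$ indices are captured.

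We describe $J$ by the following data.

1. The messages to the right players during the insertion batches. There are at most $e^{\rho q}\le e^{30\rho N}$ possibilities.
2. For each sampled batch, the set $Y$ and the messages to the right players. Since $|Y|\le\ell$, there are at most $\big((eK^4)^\ell e^{\rho\ell}\big)^{2K^3}=e^{o(N)}$ possibilities.
3. The set of captured indices, the position of $J_i$ in $\Lambda_i$ for each captured $i$, and $J_i$ itself for every other $i$. There are at most $2^NK^{3N/4}$ possibilities.

The initialization does not depend on $a$, and no right player hosts an endpoint of a left edge indexed by $U$. Hence items 1 and 2 determine $R$ in every sampled run, without knowledge of $a$. They therefore determine the lists $\Lambda_i$, and item 3 then determines $J$. ∎

Comparing Lemma 3 with (2) gives $\frac14\ln K\le30\rho+O(1)$. This contradicts $\rho\le(\ln K)/4000$ and proves Part 1 of Theorem 1.

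### 2.2 Adaptive Adversary

Since $T\ge1$, we may assume $\ell\ge2$. Start with $N=\lfloor\ell/2\rfloor$ paths, and leave all other vertices isolated. Partition the vertices evenly so that three distinct players host all the $a_i$, all the $b_i$ and all the $c_i$, respectively. This is possible because $\ell\le n/2k$. One batch deletes each edge independently with probability $1/2$.

Let $F=[N]\setminus(X\cup L)$ and $F'=[N]\setminus(Y\cup R)$. Given $X$, the set $F$ takes at most $e^\tau$ values. By (1), it avoids $Y$ whenever the output is correct. Lemma 1(a), with $Z=Y$ and $W=X$, gives $\mathbf E|F|\le4\tau+o(N)$, and the same bound holds for $F'$ by symmetry. For a correct output, every intact path lies in $F\cup F'$, because $L\cap R=\emptyset$. There are $N/4$ intact paths in expectation, so $N/4\le8\tau+o(N)$. Thus $\tau=\Omega(\ell)$, which proves Part 2. ∎

## 3 An Algorithm for Batch-Dynamic Maximal Matching

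We now prove Theorem 2. Write $B=\beta k$. The algorithm needs one communication step.

**Lemma 4 (Fetch).** *Suppose that each player holds a list of edges, with $m\le n^2$ entries in total. Number the entries $1,\dots,m$ by concatenating the lists in player order. In four rounds, every player can learn $m$, choose up to $\beta$ numbers in $[m]$, and make the corresponding entries known to all players.*

*Proof.* First, the players broadcast the lengths of their lists, which tells everyone the owner of each number. Second, each player sends its chosen numbers to their owners. Third, the owners return the entries. Fourth, each player broadcasts the entries it requested. Since a player makes at most $\beta$ requests, each link carries $O(\beta\log n)$ bits per round. ∎

### 3.1 Extending a Matching

Suppose that all players know a matching $M$ of the current graph. An edge is *live* if both of its endpoints are free. Let $S$ be a set of vertices that meets every live edge, where each player knows which of its own vertices lie in $S$. The players learn $s=|S|$ in one round, and stop if $s=0$. Otherwise they run the following procedure.

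> **Extend$(M,S)$**
>
> 1. For each $v\in S$, the host of $v$ lists $2s$ live edges at $v$, or all of them if there are fewer. An edge listed for both endpoints counts as two entries.
> 2. While some list is nonempty:
>    - Every player fetches $\beta$ independent, uniformly random entries.
>    - All players scan these $B$ samples in the same fixed order, adding to $M$ each one that is live at its turn.
>    - Every player discards its entries that are no longer live.

All players make the same additions, so they always agree on the matching $M$. The added edges are disjoint and each of them meets $S$. Hence **at most $s$ edges are added**.

**Lemma 5.** *When Extend stops, $M$ is maximal.*

*Proof.* Suppose that an edge is still live, and let $v\in S$ be one of its endpoints. The edge was not listed, so $2s$ other edges at $v$ were. None of these is live now, although $v$ is free. Their $2s$ other endpoints were therefore all matched during the procedure. But every added edge meets $S\setminus\{v\}$, so at most $2s-2$ vertices were newly matched, a contradiction. ∎

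**Lemma 6.** *For every constant $c$, Extend takes $O(1+s/B+\log s)$ rounds with probability at least $1-n^{-c}$.*

*Proof.* Consider an iteration that starts with $m$ entries. Call it *shrinking* if fewer than $15m/16$ entries are live at its end. There are at most $2s^2$ entries initially, so at most $h=1+16\ln(2s^2)$ iterations are shrinking.

Call a sample *wasted* if it is not live at its turn, although at least $15m/16$ entries are live at that moment. The earlier samples determine which entries are live, and the current sample is uniform among all $m$ entries. So, whatever the earlier samples were, it is wasted with probability at most $1/16$.

In a non-shrinking iteration, every sample is either wasted or added to $M$. Let $r\ge2(h+s/B)$ be an integer. If the loop runs for $r$ iterations, then the number of wasted samples among the first $rB$ is at least

$$(r-h)B-s\ \ge\ rB/2.$$

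By a union bound over the set of their positions, this has probability at most

$$2^{rB}\cdot16^{-rB/2}=2^{-rB}.$$

Take $r=\lceil 2h+(2s+c\log_2n)/B\rceil$, so that this is at most $n^{-c}$. The lemma follows because each iteration takes four rounds and $B=\Omega(\log n)$. ∎

### 3.2 Initialization, Insertions and Deletions

The algorithm maintains the following property.

**Invariant 1.** *Between batches, all players know the same maximal matching $M$ of the current graph.*

To initialize, the players run Extend$(\emptyset,[n])$.

After a batch, each deleted edge of $M$ is listed by the host of its smaller endpoint. The players fetch these entries in consecutive blocks of $B$ and remove them from $M$. This takes $O(\lceil\ell/B\rceil)$ rounds. They then run Extend$(M,S)$, where $S$ is the set of endpoints of all updated edges.

This set meets every live edge. Indeed, an edge that avoids $S$ was present before the batch. By the invariant, one of its endpoints was matched at that time. That endpoint is not in $S$, so its matching edge survives.

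### 3.3 Completing the Proof of Theorem 2

By Lemma 5, Invariant 1 holds after the initialization and after every batch. Lemma 6 with $s=n$ gives the initialization time.

For an update, we have $s\le\min\{2\ell,n\}$ and $\log_2s\le s/B+\log_2B$. Lemma 6 therefore gives an update time of $O(\ell/B+\log\min\{B,n\})$. The lemma holds for every partition, graph and starting matching, and its coins are flipped after the batch arrives. Hence the bound holds against an adaptive adversary.

Finally, a player stores its $m_i$ incident edges, at most $2m_i$ list entries, the at most $n/2$ edges of $M$, the $k$ list lengths, and the $B$ current samples. This takes $O(\max\{n,\beta k,m_i\}\log n)$ bits. ∎
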